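# Minimax Estimation of Additive Components under Log-Concave Designs: The Price of Concurvity

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression function of an additive model can be estimated at a one-dimensional rate under very general designs. Its individual components are harder to recover, because dependent covariates allow one component to imitate the others. This effect is called concurvity.

We determine its cost for every design within constant factors of a log-concave law, including singular laws. We take a fixed number of covariates, components with Hölder exponents $s_i\ge1$, and evaluation points in a central quantile range. Up to constants that are uniform in the design, the minimax risk for contrasts and derivatives of a component is an explicit function of the entrywise powers of the correlation matrix $R$ of the log-concave law. For an increment of the $j$-th component it is $n^{-2s_j/(2s_j+1)}+[(nR+I)^{-1}]_{jj}$. One estimator attains these rates without knowing the design.

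We also let the number of covariates grow as $p\le n^{\kappa}$, with $\kappa<2s_j/(6s_j+3)$. For nonsingular designs, a wavelet projection of penalized least squares estimates increments at the one-dimensional rate plus an explicit geometric term, with dimension-free constants. Such a term is unavoidable: uncorrelated covariates that are uniform on a convex body can force a risk of order $\min\{1,p/n\}$.

## 1 Introduction

Additive models are usually fitted so that each component can be plotted and read as the effect of one covariate. Good prediction does not justify this reading. If the covariates lie close to a lower-dimensional set, very different components may have almost the same sum on the support of the design [3].

Schnaidt Grez and Vidakovic [1] study truncated wavelet least squares for non-equispaced designs. They obtain the one-dimensional rate, up to logarithms, for the sum of the components. Like Stone [2], they assume a joint density bounded above and below on a cube. Transforming each covariate can put the marginal supports in this form, but it does not make the joint support a cube. We ask how well the components themselves can be estimated without this assumption.

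Earlier work gives four kinds of answers.

(i) **Densities bounded on a cube.** Here each component has the one-dimensional rate [2], and oracle results are available [4, 5]. Uniform bounds on the joint density also appear in the recent growing-dimension theory of [6]. These results do not describe designs that approach collinearity.

(ii) **Minimal angles.** The risk bounds in [7, 8, 9] assume a positive angle between the function spaces of the covariates. The closest to ours is Wahl's [7, Corollary 2], which moves the angle into remainder terms. For two Gaussian covariates with correlation $r$, one of those terms has order $n^{-1}(1-r^2)^{-2}$. On central ranges, we find that the true cost has order $n^{-1}(1-r^2)^{-1}$.

(iii) **Gaussian designs.** Hermite expansions split the Gram operator of the model into blocks, which are the entrywise powers of the correlation matrix. This underlies the eigenvalue and extrapolation results of [10, 11, 12]. General convex supports have no such diagonalization.

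(iv) **Nearly equal covariates.** Jiang, Fan and Fan [13] treat covariates whose differences shrink with the sample size. They derive limit laws for a procedure that estimates a derivative and then integrates it.

Our main result, Theorem 1, shows that the matrices in (iii) govern the minimax risk under every log-concave design. The upper and lower bounds match separately for each design and each component, at every sample size. To our knowledge, the resulting risk formula is new even for Gaussian designs. Theorems 2 and 3 describe what changes as the dimension grows.

Several ingredients are classical. We use minimax linear weights [14] and analyze them through a representer of the target functional, as in [15]. Undersmoothing followed by projection appears in [5, 7]. Isolating a ridge function by differentiation goes back at least to [16]. The main new step converts Hadamard powers of arbitrarily high degree into differential operators of bounded order, and into localized perturbations, uniformly in the design. It uses Kergin interpolation [17].

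### 1.1 About Log-Concave Designs

A probability law is log-concave if it has a density $e^{-V}$ on its affine hull, where $V$ is convex and may take the value $+\infty$. Examples include Gaussian laws, uniform laws on convex sets, the Beta design simulated in [1], and all linear images of these.

Suppose the coordinates have mean zero and variance one. Let $R$ be the correlation matrix and $d$ its rank. Then

$$X_i=\langle u_i,\mathbf Z\rangle,\qquad |u_i|=1,\qquad R_{il}=\langle u_i,u_l\rangle, \tag{1}$$

where $\mathbf Z\in\mathbb R^d$ is a linear function of $\mathbf X$. The vector $\mathbf Z$ is log-concave and isotropic, meaning centered with identity covariance.

The $k$-th Hadamard power of $R$ is $R^{\circ k}=(R_{il}^k)_{i,l}$. When $R$ is invertible, $\mathrm{VIF}_j=(R^{-1})_{jj}$ is the variance inflation factor of linear regression.

## 2 Estimation of Components in Additive Regression Models

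We observe $n\ge2$ independent copies $(\mathbf X_a,Y_a)$ of

$$Y=f(\mathbf X)+\sigma\epsilon,\qquad f(\mathbf x)=\sum_{i=1}^pf_i(x_i).$$

The same letter denotes a tuple of components and its sum. Fix an index $j$ and assume the following.

**(A1)** The law $\mu$ of $\mathbf X$ satisfies $b^{-1}\mu_0\le\mu\le b\mu_0$. Here $\mu_0$ is log-concave, with standardized coordinates and correlation matrix $R$.

**(A2)** There are exponents $s_i\ge1$ such that $\|f_i\|_{C^{s_i}[t-1,t+1]}\le Me^{\sqrt{|t|}}$ for all $t\in\mathbb R$. The norm is the maximum of the suprema of the derivatives of order less than $s_i$ and the Hölder constant of the last of them. The class of these tuples is $\mathcal F$.

**(A3)** The target is $\ell(f_j)$, where

$$\ell(g)=\sum_{t\in\mathcal T}c_t\,g^{(\nu)}(t),\qquad 0\le\nu<\min_is_i,\qquad c_t\ne0.$$

The finite nonempty set $\mathcal T$ lies between the $\alpha$ and $1-\alpha$ quantiles of $X_j$ under $\mu_0$, with $0<\alpha<1/2$. The *order* $m$ of $\ell$ is the smallest degree of a monomial that $\ell$ does not annihilate. We require $m\ge1$.

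**(A4)** The error $\epsilon$ is standard normal and independent of $\mathbf X$, and $\sigma>0$.

The minimax risk is

$$\mathcal R_{n,j}=\inf_{\hat\ell}\sup_{f\in\mathcal F}\mathbb E\big(\hat\ell-\ell(f_j)\big)^2,$$

where the estimators in the infimum may know $\mu$.

**Remarks**

(i) The increment $g(t)-g(t')$ has order $1$, a second difference has order $2$, and $g^{(\nu)}(t)$ has order $\nu$. The condition $m\ge1$ removes the unidentifiable constants.

(ii) Assumption (A1) allows any density bounded above and below on a convex body, with no smoothness. The growth allowed in (A2) keeps small multiples of polynomials in the class when the support is unbounded.

(iii) The upper bounds use only the first two moments of $\epsilon$.

## 3 Minimax Rates for the Components

### 3.1 Formulation of the estimators

The first estimator is $\hat\ell=\sum_a\gamma_aY_a$, with weights minimizing

$$\sup_{g\in\mathcal F}\Big|\ell(g_j)-\sum_a\gamma_ag(\mathbf X_a)\Big|+\sigma|\gamma|. \tag{2}$$

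This convex problem involves the observed covariates but not their law. The image of $\mathcal F$ under these $n+1$ functionals is compact, convex and symmetric. By the minimax theorem, the minimum of (2) equals

$$\Omega_n=\sup_{g\in\mathcal F_n}\ell(g_j),\qquad \mathcal F_n=\Big\{g\in\mathcal F:\sum_ag(\mathbf X_a)^2\le\sigma^2\Big\}.$$

Hence the risk of $\hat\ell$ is at most $\mathbb E\Omega_n^2$.

The second estimator is based on least squares. Let $\mathbb H$ be the Hilbert space of locally absolutely continuous functions with

$$\|g\|_{\mathbb H}^2=g(0)^2+\int g'(t)^2e^{-3\sqrt{|t|}}\,dt<\infty .$$

Define

$$\tilde f=\arg\min_{g\in\mathbb H^p}\Big\{\sum_a(Y_a-g(\mathbf X_a))^2+\frac1p\sum_i\|g_i\|_{\mathbb H}^2\Big\}. \tag{3}$$

We then use $\ell(P_J\tilde f_j)$, where $P_J$ is the wavelet projection of Appendix A.2.

Both estimators are controlled by the quantities

$$\mathcal E_n(g)=\sum_{a\le n}g(\mathbf X_a)^2+\frac1p\sum_i\|g_i\|_{\mathbb H}^2,\qquad v_n(\psi)=\sup_{\mathcal E_n(g)\le1}\Big(\int\psi g\,d\mu\Big)^2 .$$

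Note that (A2) gives $\|f_i\|_{\mathbb H}\le CM$ with an absolute constant.

#### Lemma 1

*Assume (A1) and $p\le n$. For every $\eta>0$ there is $C=C(b,\eta)$ such that, for all bounded $\psi$,*

$$\mathbb E\,v_n(\psi)\le\frac Cn\Big(\|\psi\|_{L_2(\mu)}^2+p^3n^{\eta-1}\|\psi\|_\infty^2\Big).$$

No condition on a Gram matrix is needed. The proof is in Appendix B.

### 3.2 Convergence rate in fixed dimension

Put $D_k=\operatorname{diag}(k^{s_1+1/2},\dots,k^{s_p+1/2})$ and

$$\rho_{n,j}=\sup_{k\ge m}\;k^{\nu+1/2}\Big[\big(nR^{\circ k}+D_k\big)^{-1}\Big]_{jj}, \tag{4}$$

where $k$ ranges over integers.

#### Theorem 1: The minimax risk under every log-concave design

*Under (A1)–(A4), the estimator (2) satisfies*

$$c\,\rho_{n,j}\le\mathcal R_{n,j}\le\sup_{f\in\mathcal F}\mathbb E\big(\hat\ell-\ell(f_j)\big)^2\le C\rho_{n,j}.$$

*The positive constants depend only on $p,s_1,\dots,s_p,M,\sigma,b,\alpha$ and $\ell$. In particular, $R$ may be singular and may change with $n$.*

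#### Corollary 1

*If in addition $\nu=0$, then, with the same uniformity,*

$$\mathcal R_{n,j}\asymp n^{-2s_j/(2s_j+1)}+\big[(nR^{\circ m}+I)^{-1}\big]_{jj}.$$

*For $m=1$ and $\lambda_{\min}(R)\ge1/n$, the last term has order $\mathrm{VIF}_j/n$.*

Both statements are proved in Appendix C.

**Remarks**

(i) The index $k$ in (4) corresponds to oscillations of frequency $\sqrt k$.

(ii) For contrasts, dependence adds a parametric term to the nonparametric rate and does not multiply it. The smoothness exponents of the other components do not affect the rate.

(iii) The upper bound for $g(t)-g(t')$ is uniform over central $t,t'$. It therefore also bounds the integrated squared error of $f_j-f_j(t')$ over the central range.

(iv) Some assumption on the shape of the design is necessary. Take the uniform law on four small congruent squares centered at $(1,2),(2,4),(3,1),(4,3)$. Its correlation matrix is $I$, yet smooth nonconstant components can cancel exactly on its support.

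### 3.3 Convergence rate in growing dimension

Suppose $\mu_0$ has a density $h$ on $\mathbb R^p$, and define

$$\Pi_j=2\int\sup_{x_j}h(\mathbf x)\,d\mathbf x_{-j}.$$

This is the total variation of $\partial_jh$. For the uniform law on a convex body, it is twice the volume of the shadow along $e_j$ divided by the volume of the body.

#### Theorem 2

*Assume (A1)–(A4), $\nu=0$, and that $R$ is invertible.*

*(a) Let $p\le n^\kappa$ with $\kappa<2s_j/(6s_j+3)$. For a level $J$ with $2^J\asymp n^{1/(2s_j+1)}$, chosen without knowledge of $\mu$,*

$$\sup_{f\in\mathcal F}\mathbb E\big(\ell(P_J\tilde f_j)-\ell(f_j)\big)^2\le C\Big(n^{-2s_j/(2s_j+1)}+\frac{\Pi_j^2}n\Big).$$

*(b) For every $p$,*

$$\Pi_j^2\le Cp^2\,\mathrm{VIF}_j,\qquad \frac1p\sum_i\Pi_i^2\le\frac{Cp}{\lambda_{\min}(R)}.$$

*(c) If $m=1$ and $\lambda_{\min}(R)\ge1/n$, then for every $p$,*

$$\mathcal R_{n,j}\ge c\Big(n^{-2s_j/(2s_j+1)}+\frac{\mathrm{VIF}_j}n\Big).$$

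*The constants depend only on $s_j,M,\sigma,b,\alpha,\ell$ and $\kappa$.*

The next result shows that $\Pi_j^2$ cannot be replaced by $\mathrm{VIF}_j$ in part (a).

#### Theorem 3

*For each $p\ge3$ there is a convex body in $\mathbb R^p$ whose uniform law has $R=I$ and $\Pi_1^2\le Cp$, with the following property. Under (A2)–(A4) with $j=1$, $\nu=0$ and $m=1$,*

$$\mathcal R_{n,1}\ge c\Big(n^{-2s_1/(2s_1+1)}+\min\{1,p/n\}\Big).$$

*The constants do not depend on $n$ or $p$. In the range of Theorem 2(a), this is the order of $\mathcal R_{n,1}$.*

The proofs are in Appendices D and E.

## 4 Application to Particular Designs

In this section all components have the same smoothness $s$.

**Two nearly collinear covariates.** Let $p=2$ and $\tau^2=1-|R_{12}|$. The smallest eigenvalue of $R^{\circ k}$ has order $\min\{1,k\tau^2\}$. Formula (4) gives the following rates.

| Target | Order of the minimax risk | One-dimensional rate holds if and only if |
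|---|---|---|
| Increment | $n^{-\frac{2s}{2s+1}}+\min\{1,(n\tau^2)^{-1}\}$ | $\tau^2\gtrsim n^{-\frac1{2s+1}}$ |
| $f_j^{(\nu)}(t)$, $1\le\nu<s$ | $n^{-\frac{2(s-\nu)}{2s+1}}+\min\{1,(n\tau^2)^{-\frac{2(s-\nu)}{2s-1}}\}$ | $\tau^2\gtrsim n^{-\frac2{2s+1}}$ |

Thus derivatives keep their usual rate under stronger collinearity than increments do.

**Exact linear constraints.** Suppose age and period have a fixed log-concave density, and cohort is their difference. Then $R$ is singular, reflecting the familiar unidentifiable linear trend. However, $R^{\circ2}$ is invertible, so second differences of all three components have risk of order $n^{-2s/(2s+1)}$. The same holds for uniformly distributed compositions with $p\ge3$ parts, where $R_{il}=-1/(p-1)$ for $i\ne l$.

**Many covariates.** For Gaussian designs, $\Pi_j^2=(2/\pi)\mathrm{VIF}_j$. Parts (a) and (c) of Theorem 2 then match, with dimension-free constants, wherever both apply. If $h$ is even in $x_j$, as for an $\ell_q$ ball, then $\Pi_j\le2$. For any log-concave design with $\lambda_{\min}(R)$ bounded below, central increments of every component have the one-dimensional rate when $p\le n^{1/(4s+2)}$.

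## 5 Conclusions and Discussion

In fixed dimension, the correlation matrix of a log-concave design determines the cost of concurvity up to constants. This remains true arbitrarily close to collinearity and at collinearity itself. In growing dimension, correlations are no longer sufficient, because many small nonlinear components can together reproduce one linear component.

The results concern central points and known smoothness exponents of at least one. They do not cover the extreme tails of the marginals. We also leave a gap in high dimension. Over isotropic log-concave designs, in the range of Theorem 2(a), the worst additional risk for one increment lies between the orders $p/n$ and $p^2/n$. We have not determined its exact order.

## Appendix A. Previous Theorems and Definitions

### A.1 Log-concave densities [18, 19]

Marginals and convolutions preserve log-concavity. An isotropic log-concave density $h$ on $\mathbb R^d$ has the following properties.

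- **(L1)** If $d=1$, then $h\le1$ and $\mathbb P(|Z|>t)\le e^{1-t}$.
- **(L2)** For an absolute constant $C$, we have $\|h\|_\infty\ge e^{-Cd}$, and $h(z)\ge e^{-Cd}\|h\|_\infty$ whenever $|z|\le1/9$.
- **(L3)** We have $h(z)\le C_de^{-c_d|z|}$, with constants depending only on $d$.

Write $t_\beta$ for the $\beta$ quantile of $X_j$ under $\mu_0$, and put $\mathcal I=[t_{\alpha/2},t_{1-\alpha/2}]$. By (L1), $|t_\beta-t_{\beta'}|\ge|\beta-\beta'|$. Thus $\mathcal I$ contains the $\alpha/2$-neighborhood of $\mathcal T$. All quantiles used below are bounded in terms of $\alpha$.

### A.2 Wavelet projections [20]

For each integer $q$ there is a compactly supported orthonormal scaling function $\phi\in C^q$ such that the projections $P_J$, with kernels

$$K_J(t,t')=2^J\sum_k\phi(2^Jt-k)\phi(2^Jt'-k),$$

reproduce polynomials of degree at most $q$. If $g$ satisfies (A2) with exponent $s\le q$ and $0\le\nu<s$, Taylor's theorem gives, on bounded sets,

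$$|(g-P_Jg)^{(\nu)}|\le C2^{-J(s-\nu)},\qquad |(P_Jg)^{(q)}|\le C2^{J(q-s)}. \tag{5}$$

We take $q\ge\max\{p,m,s_1,\dots,s_p\}$ for Theorem 1, and $q=\lceil s_j\rceil$ for Theorem 2. Fix $J_0$ such that $4^{J_0}\ge m$ and $K_l(t,t')=0$ whenever $l\ge J_0$ and $|t-t'|\ge\alpha/4$. Throughout,

$$J=\max\big\{J_0,\lceil(\log_2n)/(2s_j+1)\rceil\big\}.$$

### A.3 Two-point lower bound [21]

If $f\in\mathcal F$ and $n\int f^2d\mu\le C$, then $\mathcal R_{n,j}\ge c\,\ell(f_j)^2$, with $c=c(C,\sigma)>0$. Indeed, the Kullback–Leibler divergence between the experiments with regression functions $f$ and $0$ is at most $C/(2\sigma^2)$.

### A.4 Kergin interpolation [17]

Let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial. Given $N$ points $v_1,\dots,v_N$ in the closed unit ball and a smooth function $F$, there is a polynomial $P$ of degree less than $N$ with

$$P(v_i)=F(v_i)\ \text{ for all }i,\qquad |P|_1\le C\|F\|_{C^{N-1}(\text{unit ball})}.$$

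The constant depends only on $N$ and the dimension, however close together the points are.

For a proof, write

$$F(v)=F(v_1)+\sum_l(v-v_1)_l\,F_l(v),\qquad F_l(v)=\int_0^1\partial_lF\big(v_1+t(v-v_1)\big)\,dt,$$

and interpolate each $F_l$ at the remaining points by induction.

## Appendix B. Proof of Lemma 1

Let $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$, and put

$$\tau(\mathbf x)=\sup\{g(\mathbf x)^2:\mathcal E_{n_1}(g)\le1\}.$$

Write

$$\int\psi g\,d\mu=\frac1{n_2}\sum_{a>n_1}\psi(\mathbf X_a)g(\mathbf X_a)+\Delta(g).$$

If $\mathcal E_n(g)\le1$, the square of the first term is at most $n_2^{-2}\sum_{a>n_1}\psi(\mathbf X_a)^2$.

Given the first $n_1$ points, $\Delta$ is an average of independent centered functionals on the Hilbert space with squared norm $\mathcal E_{n_1}$. Its expected squared dual norm is at most $n_2^{-1}\int\psi^2\tau\,d\mu$. Therefore, for an independent point $\mathbf X$,

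$$\mathbb Ev_n(\psi)\le\frac2{n_2}\Big(2\|\psi\|_{L_2(\mu)}^2+\|\psi\|_\infty^2\,\mathbb E\big[\tau(\mathbf X)\mathbf 1\{\tau(\mathbf X)>1\}\big]\Big). \tag{6}$$

Set $B=3\log n$, $\mathcal C=[-B,B]^p$ and $W=\int_{-B}^Be^{3\sqrt{|t|}}dt$. Then $1\le W\le C_\eta n^{\eta/2}$. By Cauchy–Schwarz,

$$\tau(\mathbf x)\le p\sum_i\Big(1+\int_0^{|x_i|}e^{3\sqrt t}\,dt\Big).$$

In particular, $\tau\le2p^2W$ on $\mathcal C$. By (L1), $\mathbb E\tau(\mathbf X)^2\le Cp^4$ and $\mu(\mathcal C^c)\le Cn^{-2}$. So $\mathcal C^c$ contributes at most $Cp^2/n$ to the expectation on the right of (6).

Fix $1\le T\le2p^2W$ and any $n_1+1$ points. Retain those in $\mathcal C$ whose value of $\tau$, computed from the other $n_1$ points, exceeds $T$. Let $N$ be their number. Let $G$ be the Gram matrix of their evaluation functionals for the squared norm $p^{-1}\sum_i\|g_i\|_{\mathbb H}^2$.

Deleting the other points, and giving the retained points weight $1/T$, can only increase the leave-one-out values. Call the new values $\tau_a'$. The Sherman–Morrison formula gives

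$$[G(G+TI)^{-1}]_{aa}=\frac{\tau'_a}{\tau'_a+T}>\frac12 .$$

Divide $[-B,B]$ into $H=\lceil4p^2W/T\rceil$ intervals of equal mass for the weight $e^{3\sqrt{|t|}}$. The functions vanishing at all endpoints form a subspace of $\mathbb H$ of codimension $H+1$. They satisfy $g(t)^2\le\|g\|_{\mathbb H}^2W/H$ on $[-B,B]$.

Hence $G=G_0+G_1$, with both matrices positive semidefinite, $\operatorname{rank}G_0\le p(H+1)$, and $\operatorname{tr}G_1\le Np^2W/H$. Weyl's inequalities give

$$\frac N2\le\operatorname{tr}G(G+TI)^{-1}\le p(H+1)+\frac N4 .$$

Thus $N\le32p^3W/T$. By exchangeability,

$$\mathbb P\big(\mathbf X\in\mathcal C,\ \tau(\mathbf X)>T\big)\le\frac{32p^3W}{T(n_1+1)}.$$

Use this at $T=1$ and integrate it over $[1,2p^2W]$. The expectation on the right of (6) is then at most $Cp^3n^{\eta-1}$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

Use (1), and take orthonormal coordinates $z=(x,y)\in\mathbb R\times\mathbb R^{d-1}$ with $u_j=(1,0)$. Write $u_i=(r_i,w_i)$. If $d=1$, the variable $y$ is absent. Let $h$ and $h_\mu$ be the densities of $\mathbf Z$ under $\mu_0$ and $\mu$.

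### Part 1: Algebraic preliminaries

For a homogeneous polynomial $Q$ of degree $k$, let $\|Q\|$ be the Euclidean norm of its symmetric coefficient tensor. Expanding in monomials shows that

$$Q=\sum_{a=0}^kx^{k-a}Q_a(y)\quad\Longrightarrow\quad\|Q\|^2=\sum_{a=0}^k\binom ka^{-1}\|Q_a\|^2. \tag{7}$$

The matrix $R^{\circ k}$ is the Gram matrix of the tensors $u_i^{\otimes k}$. Put $\omega=\sqrt k$ and

$$\Gamma(k)=\omega\big[(nR^{\circ k}+D_k)^{-1}\big]_{jj},$$

so that $\rho_{n,j}=\sup_{k\ge m}k^\nu\Gamma(k)$. The two variational formulas for an inverse quadratic form give

$$\Gamma(k)=\min_Q\Big\{\frac\omega n\|Q\|^2+\sum_i\omega^{-2s_i}\big(Q(u_i)-\delta_{ij}\big)^2\Big\}, \tag{8}$$

$$\Gamma(k)=\max\Big\{\the_j^2:\ \frac n\omega\Big\|\sum_i\theta_iu_i^{\otimes k}\Big\|^2+\sum_i\omega^{2s_i}\theta_i^2\le1\Big\}. \tag{9}$$

In (9) the quantity maximized is $\theta_j^2$, over $\theta\in\mathbb R^p$. Taking $Q=0$, and $\theta$ proportional to $e_j$, we obtain

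$$(n/\omega+\omega^{2s_j})^{-1}\le\Gamma(k)\le\omega^{-2s_j},\qquad \rho_{n,j}\ge c\,n^{-2(s_j-\nu)/(2s_j+1)}. \tag{10}$$

Let $Q$ minimize (8) at degree $m$, and put $Q'=x^{k-m}Q$ for $k\ge m$. By (10), $|Q(u_j)|\le2$. By (7), $\|Q'\|^2\le4+(m/k)\|Q\|^2$. Also $|Q'(u_i)|\le|Q(u_i)|$ and $Q'(u_j)=Q(u_j)$. Hence

$$\Gamma(k)\le\Gamma(m)+4\sqrt k/n. \tag{11}$$

For $\nu=0$, (10) and (11) give $\rho_{n,j}\asymp n^{-2s_j/(2s_j+1)}+\Gamma(m)$. Since $D_m\asymp I$, Corollary 1 follows from Theorem 1.

At frequency $\omega$, define the set of directions near $\pm u_j$ and their rescaled positions:

$$S=\{i:\omega|w_i|\le|r_i|\},\qquad v_i=\omega w_i/r_i\quad(i\in S).$$

Then $j\in S$ and $v_j=0$. For $i\in S$ we have $|v_i|\le1$ and $r_i^{-2}\le1+1/k$. The remaining directions are annihilated by

$$L(x,y)=\prod_{i\notin S}\Big(x-\frac{r_i\langle w_i,y\rangle}{|w_i|^2}\Big).$$

Write $Q^\omega(v)=Q(1,v/\omega)$. We have $L(u_j)=1$, $|L(u_i)|\le2^p$ for $i\in S$, and $|L^\omega|_1\le C$.

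### Part 2: Lower bound

Let $\theta$ maximize (9). Then

$$\theta_j^2=\Gamma(k),\qquad |\theta_i|\le\omega^{-s_i},\qquad \Big\|\sum_i\theta_iu_i^{\otimes k}\Big\|^2\le\frac\omega n. \tag{12}$$

For $k=m$, take $f_i(t)=c\,\theta_it^m$ with $c$ small. This tuple is in $\mathcal F$, and $\int f^2d\mu\le Cn^{-1}\mathbb E|\mathbf Z|^{2m}\le C/n$. By A.3, $\mathcal R_{n,j}\ge c\Gamma(m)$. By (10) and (11), this also handles any bounded range of $k$.

Now let $k\ge p$ be large enough that distinct points of $\mathcal T$ are more than $1/\omega$ apart. Define

$$\theta_i'=\theta_i\,r_i^{k-|S^c|}L(u_i)\qquad(i\in S).$$

Then $\theta_j'=\theta_j$ and $|\theta_i'|\le C\omega^{-s_i}$.

Let $P$ be a polynomial of degree less than $|S|$. Then $Q=x^{k-|S^c|}L(x,y)P(\omega y/x)$ is a homogeneous polynomial of degree $k$. Its parts satisfy $\|Q_a\|\le C\omega^a|P|_1$ and vanish for $a\ge p$. Since $\binom ka\ge(k/a)^a$, (7) gives $\|Q\|\le C|P|_1$. By (12),

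$$\Big|\sum_{i\in S}\theta_i'P(v_i)\Big|=\Big|\sum_i\theta_iQ(u_i)\Big|\le C\sqrt{\omega/n}\,|P|_1 .$$

Kergin interpolation extends this to every smooth $F$:

$$\Big|\sum_{i\in S}\theta_i'F(v_i)\Big|\le C\sqrt{\omega/n}\,\|F\|_{C^{p-1}(\text{unit ball})}. \tag{13}$$

Choose $t^*\in\mathcal T$ and $\zeta\in C_c^\infty(-1,1)$ with $\zeta^{(\nu)}(0)=1$. Put

$$f_i(t)=c\,\theta_i'\,\zeta\big(\omega(t/r_i-t^*)\big)\quad(i\in S),\qquad f_i=0\quad(i\notin S).$$

For small $c$, this tuple belongs to $\mathcal F$. Its sum at $z=(x,y)$ is

$$c\sum_{i\in S}\theta_i'\,\zeta\big(\omega(x-t^*)+\langle v_i,y\rangle\big).$$

By (13), the absolute value of this sum is at most

$$C\sqrt{\omega/n}\,(1+|y|)^{p-1}\,\mathbf 1\{\omega|x-t^*|\le1+|y|\}.$$

By (L3), $\int f^2d\mu\le C/n$. On the other hand, $\ell(f_j)^2\ge c\,\omega^{2\nu}\theta_j^2=c\,k^\nu\Gamma(k)$. Applying A.3 and taking the supremum over $k$ proves the lower bound.

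### Part 3: Upper bound

For a homogeneous polynomial $Q$, define

$$\Phi(Q,\omega)=\sqrt{\omega/n}\,|Q^\omega|_1+\sum_i\omega^{-s_i}|Q(u_i)-\delta_{ij}| .$$

**Step 1: Reduction to bounded degree.** Let $q$ be as in A.2. We claim that, for every $k=\omega^2\ge m$,

$$\min_{\deg Q=q}\Phi(Q,\omega)\le C\sqrt{\Gamma(k)}. \tag{14}$$

Let $Q$ minimize (8). By (7), $\omega^{-a}\|Q_a\|\le\|Q\|/\sqrt{a!}$. Therefore

$$\|Q^\omega\|_{C^p(\text{unit ball})}\le C\|Q\|\sum_{a\ge0}\frac{(1+a)^p}{\sqrt{a!}}\le C\|Q\|.$$

Let $P$ be the Kergin interpolant of $Q^\omega$ at the points $(v_i)_{i\in S}$, and set

$$\tilde Q=x^{q-|S^c|}L(x,y)P(\omega y/x).$$

This is a homogeneous polynomial of degree $q$, with $|\tilde Q^\omega|_1\le C\|Q\|$. It vanishes at $u_i$ for $i\notin S$, while

$$\tilde Q(u_i)=r_i^{q-|S^c|-k}L(u_i)\,Q(u_i)\qquad(i\in S).$$

The factor multiplying $Q(u_i)$ equals $1$ when $i=j$. In general its absolute value is at most $2^p(1+1/k)^{k/2}\le C$. This proves (14).

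**Step 2: A cutoff inside the design.** By Markov's inequality and (L2), we can choose $C_1\ge1$ large, and then $c_1$ small, so that the convex set

$$\mathcal D=\{h\ge c_1\}\cap\{|z|\le C_1\}$$

contains the ball $\{|z|\le1/9\}$ and has $h$-mass above $1-\alpha/4$. It then contains points $z^-$ and $z^+$ whose $x$ coordinates are at most $t_{\alpha/4}$ and at least $t_{1-\alpha/4}$, respectively.

Put $\varepsilon=\alpha/(4C_1)$. The segment joining $(1-\varepsilon)z^-$ to $(1-\varepsilon)z^+$ projects onto an interval containing $\mathcal I$. Its $\varepsilon/9$-neighborhood lies in $\mathcal D$, by convexity. The segment is the graph of an affine map $y=\xi(x)$ with bounded slope.

Let $\chi_0$ be a fixed smooth probability density supported in $\{|y|\le\varepsilon/9\}$, and put $\chi(x,y)=\chi_0(y-\xi(x))$. Then $\int\chi\,dy=1$, and the derivatives of $\chi$ up to order $q$ are bounded uniformly in the design. Moreover, $h_\mu\ge c$ wherever $x\in\mathcal I$ and $\chi\ne0$.

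**Step 3: One frequency.** Let $(q',\omega)$ be either $(m,1)$, or $(q,2^l)$ with $1\le2^l\le\sqrt n$. Let $\kappa$ be a continuous function with these properties:

- it is supported in a subinterval of $\mathcal I$ of length at most $C/\omega$;
- it satisfies $|\kappa|\le C\omega^{\nu+1}$;
- it is orthogonal to polynomials of degree less than $q'$.

We claim that every homogeneous $Q$ of degree $q'$ satisfies

$$\Big(\mathbb E\sup_{g\in\mathcal F_n}\Big|\int\kappa g_j\Big|^2\Big)^{1/2}\le C\omega^\nu\Phi(Q,\omega). \tag{15}$$

The $q'$-fold primitive $\mathcal K$ of $\kappa$ is supported in the same interval. It satisfies $|\mathcal K^{(a)}|\le C\omega^{\nu+1+a-q'}$ for $a\le q'$. Define

$$\Theta=\mathcal K(x)\chi(x,y),\qquad \psi=\frac{Q(\partial)\Theta}{h_\mu},\qquad \Lambda_i(g)=\int g(\langle u_i,z\rangle)\,\partial_{u_i}^{q'}\Theta(z)\,dz,$$

with $\psi=0$ outside the support of $\Theta$. Since $\mathbf Z$ is a function of $\mathbf X$, we may regard $\psi$ as a function of $\mathbf X$.

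Integration by parts, first for smooth $g$ and then by approximation, gives

$$\int g(\langle u_i,z\rangle)\,Q(\partial)\Theta\,dz=Q(u_i)\Lambda_i(g),\qquad \Lambda_j(g)=\int\kappa g .$$

Consequently, for every $g\in\mathcal F$,

$$\int\kappa g_j=\int\psi g\,d\mu-\sum_i\big(Q(u_i)-\delta_{ij}\big)\Lambda_i(g_i). \tag{16}$$

For each multi-index $\beta$ with $|\beta|\le q'$, we have $|\partial_x^{q'-|\beta|}\partial_y^\beta\Theta|\le C\omega^{\nu+1-|\beta|}$. The support of $\Theta$ has probability at most $C/\omega$. Thus

$$\|\psi\|_\infty\le C\omega^{\nu+1}|Q^\omega|_1,\qquad \|\psi\|_{L_2(\mu)}\le C\omega^{\nu+1/2}|Q^\omega|_1 .$$

Since $\mathcal E_n\le C$ on $\mathcal F_n$, Lemma 1 with $\eta=1/2$ bounds the contribution of the first term of (16) by $C\omega^\nu\sqrt{\omega/n}\,|Q^\omega|_1$. Here we assume $n\ge p$. For $n<p$, the upper bound of the theorem follows directly from $\Omega_n\le C$ and (10).

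It remains to show that $|\Lambda_i(g_i)|\le C\omega^{\nu-s_i}$. This is immediate when $\omega=1$. Otherwise write $g_i=(g_i-P_lg_i)+P_lg_i$, and integrate the second part by parts. By (5),

$$|\Lambda_i(g_i)|\le C\omega^{-s_i}\|\partial_{u_i}^q\Theta\|_1+C\omega^{q-s_i}\|\Theta\|_1\le C\omega^{\nu-s_i}.$$

This proves (15).

**Step 4: Summation over frequencies.** Decompose

$$\ell=\ell P_{J_0}+\sum_{J_0\le l<J}\ell(P_{l+1}-P_l)+\ell(\mathrm{Id}-P_J).$$

The kernel of the first term satisfies the conditions of Step 3 with $(q',\omega)=(m,1)$. The term at level $l$ is a sum of $|\mathcal T|$ kernels satisfying them with $(q',\omega)=(q,2^l)$. By (5) and (10), the last term is at most $C\sqrt{\rho_{n,j}}$ on $\mathcal F$. Using (8) for the first term, we obtain

$$(\mathbb E\Omega_n^2)^{1/2}\le C\sqrt{\rho_{n,j}}+C\sum_{J_0\le l<J}2^{l\nu}\min_{\deg Q=q}\Phi(Q,2^l). \tag{17}$$

By (14), every summand is at most $C\sqrt{\rho_{n,j}}$. We now show that the whole sum has this order.

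Minimizing $\Phi$ is a weighted $\ell_1$ problem in the coefficients of $Q$ and the residuals $Q(u_i)-\delta_{ij}$. The linear equations linking these variables do not depend on $\omega$. A minimum is attained at a basic solution, that is, one supported on linearly independent columns of this system. The number of basic solutions is bounded in terms of $p$ and $q$.

For each basic solution, $\omega^\nu\Phi(Q,\omega)$ is a sum of boundedly many monomials $A\omega^\gamma$ with $A\ge0$. Each exponent equals $\nu+\frac12-a$ for an integer $a$, or equals $\nu-s_i$. None is zero, so each monomial is a geometric sequence in $l$. Its sum over the levels at which that solution is optimal is therefore at most a constant times its largest value there, which is at most $C\sqrt{\rho_{n,j}}$.

Hence (17) is at most $C\sqrt{\rho_{n,j}}$, and Theorem 1 is proved. ∎

## Appendix D. Proof of Theorem 2

### Part (a)

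Let $\delta=\alpha/(8\Pi_j)$, and define

$$h_\delta(\mathbf x)=\min\{h(\mathbf x+\delta e_j),h(\mathbf x-\delta e_j)\},\qquad \tilde h(\mathbf x)=\frac1{2\delta}\int_{-\delta}^\delta h_\delta(\mathbf x+te_j)\,dt .$$

Both functions are log-concave. On each line parallel to $e_j$, the density $h$ is unimodal, and passing to $h_\delta$ shortens each superlevel interval by at most $2\delta$. Unimodality also gives $h_\delta(\mathbf x+te_j)\le h(\mathbf x)$ for $|t|\le\delta$. Therefore

$$\int\tilde h\ge1-\delta\Pi_j=1-\alpha/8,\qquad \tilde h\le h,\qquad |\partial_j\tilde h|\le h/(2\delta).$$

Let $\bar h$ be the $j$-th marginal of $\tilde h$. By (L1), $|\bar h'|\le1/(2\delta)$. Each of the bounded intervals $[t_{\alpha/4},t_{\alpha/2}]$ and $[t_{1-\alpha/2},t_{1-\alpha/4}]$ has $\bar h$-mass at least $\alpha/8$. Log-concavity then gives $\bar h\ge c(\alpha)$ on $\mathcal I$.

Write $\ell(P_Jg)=\int\kappa_Jg$. The kernel $\kappa_J$ is supported in $\mathcal I$ and has integral zero. It satisfies $\|\kappa_J\|_1\le C$ and $\|\kappa_J\|_\infty\le C2^J$. Its primitive $\mathcal K$ is therefore bounded and supported in $\mathcal I$. On $\{h>0\}$, put

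$$\psi(\mathbf x)=\frac1{(d\mu/d\mathbf x)(\mathbf x)}\;\partial_j\Big(\frac{\mathcal K(x_j)\,\tilde h(\mathbf x)}{\bar h(x_j)}\Big).$$

The bounds above give $|\psi|\le C(|\kappa_J(x_j)|+\Pi_j)$.

For $i\ne j$, integrating first in $x_j$ shows that $\int\psi g_i\,d\mu=0$. Integrating first in the other variables shows that $\int\psi g_j\,d\mu=\int\kappa_Jg_j$. Thus $\int\psi g\,d\mu=\ell(P_Jg_j)$ for all $g\in\mathbb H^p$, and

$$\|\psi\|_{L_2(\mu)}^2\le C(2^J+\Pi_j^2),\qquad \|\psi\|_\infty^2\le C(4^J+\Pi_j^2).$$

Take $\eta=1-3\kappa-1/(2s_j+1)>0$. Then $p^3n^{\eta-1}\le C2^{-J}$, so Lemma 1 gives $\mathbb Ev_n(\psi)\le C(2^J+\Pi_j^2)/n$.

Let $g^*$ represent the functional $g\mapsto\ell(P_Jg_j)$ in the inner product of $\mathcal E_n$. Then $\mathcal E_n(g^*)=v_n(\psi)$. The normal equations for (3) give

$$\ell(P_J\tilde f_j)-\ell(P_Jf_j)=\sigma\sum_a\epsilon_ag^*(\mathbf X_a)-\frac1p\sum_i\langle f_i,g_i^*\rangle_{\mathbb H}.$$

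Since $p^{-1}\sum_i\|f_i\|_{\mathbb H}^2\le CM^2$, the conditional mean square of this expression is at most $Cv_n(\psi)$. Adding the squared approximation error $C2^{-2Js_j}$ proves (a).

### Part (b)

We recall a standard convexity bound. If $e^{-V}$ is a smooth isotropic log-concave density on $\mathbb R^p$, then (L2) gives

$$\langle\nabla V(z),z'-z\rangle\le V(z')-V(z)\le Cp\qquad(|z'|\le1/9).$$

Maximize over $z'$ and integrate against $e^{-V}$, using $\mathbb E\langle\nabla V(\mathbf Z),\mathbf Z\rangle=p$. This yields $\mathbb E|\nabla V(\mathbf Z)|\le Cp$.

Under $\mu_0$, write $\mathbf X=R^{1/2}\mathbf Z$. Then $\Pi_i=\mathbb E|\langle R^{-1/2}e_i,\nabla V(\mathbf Z)\rangle|$. Hence $\Pi_j\le Cp\sqrt{\mathrm{VIF}_j}$, and Minkowski's inequality gives

$$\Big(\sum_i\Pi_i^2\Big)^{1/2}\le\mathbb E|R^{-1/2}\nabla V(\mathbf Z)|\le\frac{Cp}{\sqrt{\lambda_{\min}(R)}}.$$

For a general density, convolve with a small Gaussian, restore isotropy, and use the lower semicontinuity of total variation.

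### Part (c)

Take $f_j(t)=c\,\omega^{-s_j}\zeta(\omega(t-t^*))$, with $\zeta$ and $t^*$ as in Appendix C, $\omega=Cn^{1/(2s_j+1)}$, and all other components zero. By (L1) and A.3, this gives the first term.

For the second term, take $f_i(t)=c\,\theta_it$ with $\theta=R^{-1}e_j/\sqrt{n\mathrm{VIF}_j}$. Then

$$\theta_i^2\le\mathrm{VIF}_i/n\le1,\qquad \theta^TR\theta=1/n,\qquad \theta_j^2=\mathrm{VIF}_j/n.$$

So A.3 applies again. ∎

## Appendix E. Proof of Theorem 3

Let $N=\lfloor(p-1)/2\rfloor$. Take $(T,\mathbf W,\mathbf W')$ uniform on the convex subset of $\mathbb R\times\mathbb R^N\times\mathbb R^N$ defined by

$$|T|\le\frac12,\qquad |\mathbf W|\le1+\frac T{\sqrt N},\qquad |\mathbf W'|\le1-\frac T{\sqrt N}.$$

If $p$ is even, append an independent uniform coordinate. Let $\mathbf X$ be the standardized vector, with $X_1$ proportional to $T$.

The law is invariant under changing the sign of any coordinate of $\mathbf W$ or $\mathbf W'$, so $R=I$. The density of $T$ is proportional to $(1-t^2/N)^N$, which lies in $[3/4,1]$. Hence $\mathbb ET=0$ and $\operatorname{Var}T\asymp1$. Each coordinate of $\mathbf W$ and $\mathbf W'$ has variance of order $1/N$.

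As $T$ varies, the volume of each ball changes at relative rate at most $2\sqrt N$. Adding the two end faces gives $\Pi_1\le C\sqrt N$.

Given $T$, the two vectors are uniform on their balls. Thus

$$|\mathbf W|^2=(1+T/\sqrt N)^2(1-\xi),\qquad |\mathbf W'|^2=(1-T/\sqrt N)^2(1-\xi'),$$

where $\xi$ and $\xi'$ have the $\mathrm{Beta}(1,N/2)$ law, whose second moment is at most $8/N^2$. It follows that the additive function

$$F=T-\frac{\sqrt N}4\big(|\mathbf W|^2-|\mathbf W'|^2\big)$$

satisfies $|F|\le\sqrt N(\xi+\xi')$, and so $\mathbb EF^2\le C/p$.

In standardized coordinates, the first component of $F$ is linear with slope of order one. The others are quadratics with coefficients $O(p^{-1/2})$. Therefore

$$f=c\min\{1,\sqrt{p/n}\}\,F$$

belongs to $\mathcal F$ for small $c$, and satisfies $n\,\mathbb Ef^2\le C$ and $\ell(f_1)^2\ge c\min\{1,p/n\}$.

Now A.3 gives the second term of the lower bound, and Theorem 2(c) gives the first. The matching upper bound is Theorem 2(a). ∎
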